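# When order-preserving independence forces the product rule: continuous possibility distributions and networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Isoordering independence asks only that conditioning preserve the order of possibility degrees. We study when a set of such judgments, each made in both directions, forces a numerical calculus. Our distributions are strictly positive continuous functions of real variables that vanish at infinity and have connected strict cuts.

For arbitrary families of statements, which may refer to different marginals, we give three combinatorial conditions under which one increasing change of scale turns every statement into a product independence. The scale is unique up to a power. We then determine exactly which directed acyclic graphs have this effect through d-separation. With hidden variables, we obtain exact criteria in two cases: when some three observed variables can be mutually d-separated, and when no observed variable is an ancestor of another. The criteria for graphs can be checked in polynomial time.

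*Keywords:* Possibility theory; Conditional independence; Possibilistic networks; Hidden variables; Measurement

## 1. Introduction

Possibility theory has a qualitative version and a quantitative one. The first uses Hisdal conditioning [15] and combines the tables of a network with the minimum. The second uses Dempster conditioning and the product [6]. De Campos and Huete studied independence in both versions [7,8].

Among their definitions is *isoordering*, intended for situations where only the order of the degrees matters: learning $Y$ must not change the order of the values of $X$. They showed that it satisfies all the graphoid axioms except symmetry. Ben Amor and coauthors developed this and related ordinal notions further [4,5]. The factorizations in [7], however, rest on a different notion, non-interactivity. This leaves open what a distribution looks like when it satisfies a whole system of isoordering statements, such as those read from a network.

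We show that such a system can determine a numerical scale. Throughout, distributions are positive and continuous, vanish at infinity, and have connected strict cuts.

- Theorem 1 gives sufficient conditions on an arbitrary family of two-way statements for all of them to be product independences in one common scale.
- Theorem 2 gives necessary and sufficient conditions for networks without hidden variables, and for the two classes with hidden variables named in the abstract.

For a network that meets these conditions, accepting d-separation as a statement about orderings amounts to accepting the product rule.

The closest earlier results belong to measurement theory. Debreu [11] and Gorman [14] derive additivity from unconditional preferential independence. Qin and Rommeswinkel [18] obtain conditionally additive forms, including chains, from independence together with a cancellation condition. Decompositions over general graphs are known when one can compare lotteries [3] or preference differences [12].

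In these results every independence statement involves all the variables. In a directed network the statements hold in different marginals, and they may fail when a common child is included. The main work here is to carry a scale from one marginal to another. Two of our tools are classical: deriving a product rule from associativity [1,9], and describing a function of two arguments by loops and their isotopes [2]. To our knowledge, the associativity criterion of Proposition 2 and the two theorems are new.

Section 2 gives the definitions. Section 3 associates combination operators with independence statements. Section 4 treats arbitrary families. Section 5 treats networks and their storage, and Section 6 discusses the scope of the results.

## 2. Possibility distributions and isoordering

Let $V$ be a finite set of real-valued variables.

**Definition 1.** A possibility distribution $\pi:\mathbb R^V\to(0,1]$ is *regular* if it is continuous, has maximum 1, tends to 0 at infinity, and every strict cut $\{\pi>c\}$, $0<c<1$, is connected.

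The marginal on $S\subseteq V$ is $\pi_S(x)=\max\{\pi(y):y_S=x_S\}$. It is a continuous function of $x_S$ that vanishes at infinity. Write $x[i\leftarrow t]$ for $x$ with its $i$th coordinate replaced by $t$. The intermediate value theorem gives, for $i\in S$,

$$(0,\pi_S(x)]\subseteq\{\pi_S(x[i\leftarrow t]):t\in\mathbb R\}.\tag{1}$$

The Hisdal conditional $\pi_h(x\mid y)$ equals $\pi_{XY}(x,y)$ if this is less than $\pi_Y(y)$, and equals 1 otherwise.

**Definition 2** (Isoordering [7]). $I(X\mid Z\mid Y)$ holds if, for all $y,z$, the distributions $\pi_h(\cdot\mid yz)$ and $\pi_h(\cdot\mid z)$ order the values of $X$ in the same way.

Conditioning preserves the order within a section. Also, an attained maximum of functions with a common ordering has that ordering. Hence $I(X\mid Z\mid Y)$ says exactly that the ordering given by $x\mapsto\pi_{XYZ}(x,y,z)$, ties included, does not depend on $y$.

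A *statement* is a triple $\sigma=(X\mid Z\mid Y)$ of disjoint subsets of $V$, with $X$ and $Y$ nonempty. Its *reversal* is $(Y\mid Z\mid X)$, and we put $S(\sigma)=X\cup Y\cup Z$. We say that $\pi$ *satisfies* $\sigma$ if both $I(X\mid Z\mid Y)$ and $I(Y\mid Z\mid X)$ hold.

**Definition 3.** A *scale* is an increasing homeomorphism $\varphi$ of $(0,1]$. The statement $\sigma$ is *multiplicative* for $\pi$ in this scale if

$$\varphi(\pi_{XYZ})\,\varphi(\pi_Z)=\varphi(\pi_{XZ})\,\varphi(\pi_{YZ}).\tag{2}$$

A family $\Sigma$ of statements *forces the product* if every regular $\pi$ satisfying $\Sigma$ has a scale in which all members of $\Sigma$ are multiplicative.

A scale commutes with marginalization. So (2) is the equality of Dempster conditionals considered in [8], for the distribution $\varphi(\pi)$.

A statement $(X'\mid Z'\mid Y')$ is a *part* of $\sigma$ if $X'\subseteq X$, $Y'\subseteq Y$ and $Z\subseteq Z'\subseteq S(\sigma)$.

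**Proposition 1.** *If a regular distribution satisfies $\sigma$, it satisfies every part of $\sigma$.*

**Proof.** Let $S=S(\sigma)$. A part is reached by repeatedly moving a variable from $X$ or $Y$ into $Z$, or deleting one from $X$ or $Y$. Moving a variable clearly preserves both ordering conditions.

Suppose we delete $l\in X$. Given values $x'$ of $X\setminus\{l\}$ and $z$ of $Z$, the values of $l$ that maximize $\pi_S$ do not depend on $y$. Choose one, $\ell(x',z)$. Then

$$\pi_{S\setminus\{l\}}(x',y,z)=\pi_S(x',\ell(x',z),y,z)\quad\text{for all }y,\tag{3}$$

so both conditions are inherited. Deletion from $Y$ is symmetric. □

## 3. Combination operators

### 3.1. Truncations and associativity

**Definition 4.** An *operator of height* $e>0$ is a binary operation $\circ$ on $(0,e]$ with unit $e$ such that, for each $c$, the maps $a\mapsto a\circ c$ and $a\mapsto c\circ a$ are increasing bijections from $(0,e]$ onto $(0,c]$.

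Such an operator is monotone and separately continuous, hence continuous. It need not be commutative or associative.

**Definition 5.** For $g,h\in(0,e]$, the *truncation* $\circ_{g,h}$ is the operator of height $g\circ h$ defined by

$$(a\circ h)\circ_{g,h}(g\circ b)=a\circ b\qquad(a\le g,\ b\le h).\tag{4}$$

The only truncation of height $e$ is $\circ$ itself. Substitution in (4) shows that

$$(\circ_{g,h})_{g'\circ h,\;g\circ h'}=\circ_{g',h'}\qquad(g'\le g,\ h'\le h).\tag{5}$$

Every truncation of $\circ_{g,h}$ has this form.

A *generator* of $\circ$ is a continuous strictly increasing function $\psi:(0,e]\to\mathbb R$ with

$$\psi(a\circ b)+\psi(e)=\psi(a)+\psi(b).$$

Aczél's theorem [1,10] says that a continuous associative operation on an interval, strictly increasing in each argument, is carried to addition by a continuous strictly monotone function. Thus an operator is associative exactly when it has a generator.

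A generator is unbounded below, as repeated combination of any $a<e$ shows. By Cauchy's equation, it is unique up to a positive affine transformation. By (4), its restriction is a generator of each truncation.

The next criterion will let us obtain associativity from statements in different marginals.

**Proposition 2.** *Let $\circ$ have height $e$. Suppose that, for values $d<e$ arbitrarily close to $e$, there are $g<e$ and $h\le e$ with $\circ_{g,h}=\circ_{e,d}$. Then $\circ$ is associative.*

**Proof.** Take such $d,g,h$ and write $*$ for the common truncation. Comparing heights gives $g\circ h=d$, so $g,h\ge d$. Given $a\le e$, define $\alpha\le g$ by $\alpha\circ h=a\circ d$. For $b\le h$, two uses of (4) give

$$\alpha\circ b=(\alpha\circ h)*(g\circ b)=(a\circ d)*(g\circ b)=a\circ(g\circ b).\tag{6}$$

Write $L_a(b)=a\circ b$, and fix $b_0<e$. Let $\Gamma$ be the set of $g\in(0,e]$ such that, for every $a$, the composition $L_aL_g$ agrees on $(0,b_0]$ with some $L_\alpha$. It has three properties.

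1. By (6), $\Gamma$ contains values $g<e$ arbitrarily close to $e$.
2. $\Gamma$ is closed in $(0,e]$, because evaluation at $b_0$ determines $\alpha$ as a continuous function of $g$.
3. If $g,g'\in\Gamma$ and $L_gL_{g'}=L_{g''}$ on $(0,b_0]$, then $g''\in\Gamma$. Indeed, $L_{g'}$ maps this interval into itself, so on it $L_aL_{g''}=L_\alpha L_{g'}=L_{\alpha'}$ for suitable $\alpha,\alpha'$.

Let $g\in\Gamma$ with $g<e$. By property 3, all iterates $L_g^N(b_0)$ belong to $\{\gamma\circ b_0:\gamma\in\Gamma\}$. They decrease to 0, since $L_g$ is continuous and $L_g(b)<b$. Consecutive iterates differ by at most $\sup_{b\le b_0}(b-g\circ b)$. This bound tends to 0 as $g\to e$, by Dini's theorem on $[0,b_0]$ with $g\circ0=0$.

So $\{\gamma\circ b_0:\gamma\in\Gamma\}$ is dense in $(0,b_0]$. Therefore $\Gamma$ is dense, and $\Gamma=(0,e]$.

This holds for every $b_0<e$. For given $a,g$, the value $\alpha$ does not depend on $b_0$, as evaluation at a small $b$ shows. Hence $a\circ(g\circ b)=\alpha\circ b$ for all $b<e$. Letting $b\to e$ gives $\alpha=a\circ g$. □

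### 3.2. The operators of a statement

Let a regular $\pi$ satisfy $\sigma=(X\mid Z\mid Y)$, and put $S=S(\sigma)$.

**Definition 6.** Let $p\in\mathbb R^V$ and $e=\pi_S(p)$. For $a,b\in(0,e]$, choose $x,y$ with $\pi_S(x,p_Y,p_Z)=a$ and $\pi_S(p_X,y,p_Z)=b$, and put

$$a\circ_{\sigma,p}b=\pi_S(x,y,p_Z).$$

The choices exist by (1). The two ordering conditions make the result independent of the choices and strictly increasing in $a$ and $b$. The unit is $e$.

Given $b$, $y$ and $c\le b$, Eq. (1) provides $x$ with $\pi_S(x,y,p_Z)=c$. The ordering condition then gives $\pi_S(x,p_Y,p_Z)\le e$. This proves the required surjectivity in the first argument, and the second is symmetric. So $\circ_{\sigma,p}$ is an operator of height $e$. It depends on $p$ only through $p_S$.

**Proposition 3.** *These operators have the following properties.*

(a) *Reversing $\sigma$ exchanges the two arguments.*

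(b) *Let $c=\pi_S(q)\le e$. If $q$ agrees with $p$ on $Y\cup Z$, then $\circ_{\sigma,q}=(\circ_{\sigma,p})_{c,e}$. If it agrees with $p$ on $X\cup Z$, then $\circ_{\sigma,q}=(\circ_{\sigma,p})_{e,c}$.*

(c) *If $\tau$ is a part of $\sigma$, then $\circ_{\sigma,p}$ is a truncation of $\circ_{\tau,p}$. In particular, they coincide when their heights are equal.*

(d) *$\sigma$ is multiplicative in the scale $\varphi$ if and only if $\log\varphi$ restricts to a generator of $\circ_{\sigma,p}$ whenever $\pi_S(p)=\pi_Z(p)$.*

**Proof.** Write $\circ=\circ_{\sigma,p}$. Part (a) is immediate.

(b) In the first case, take $a\le c$ and $b\le e$, with $x,y$ as in Definition 6. Then $\pi_S(q_X,y,p_Z)=c\circ b$. Hence $a\circ_{\sigma,q}(c\circ b)=\pi_S(x,y,p_Z)=a\circ b$, which is (4). The second case is symmetric.

(c) By (5), it suffices to treat one step from the proof of Proposition 1. Moving a variable into $Z$ leaves the operator unchanged, since by (1) we can choose $x,y$ without altering that variable.

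Suppose $l\in X$ is deleted. Let $q$ be $p$ with its $l$th coordinate replaced by the maximizing value in (3). That equation gives $\circ_{\tau,p}=\circ_{\sigma,q}$. By (b), $\circ_{\sigma,p}$ is a truncation of this operator. Deletion from $Y$ is symmetric.

(d) For such a point $p$, the value $p_Y$ maximizes $\pi_S(p_X,\cdot,p_Z)$. It therefore maximizes $\pi_S(x,\cdot,p_Z)$ for every $x$. The same holds for $p_X$. Thus, with $z=p_Z$,

$$\pi_{XYZ}(x,y,z)=\pi_{XZ}(x,z)\circ\pi_{YZ}(y,z),\qquad e=\pi_Z(z).$$

Both arguments range over $(0,e]$, and every $z$ has such a point $p$. So (2) is the generator equation for $\log\varphi$. □

## 4. Families that force the product

Let $\Sigma$ be any family of statements. Let $\Sigma^*$ consist of all parts of its members and of their reversals.

**Definition 7.** A *chain* is a sequence $\sigma_0,\dots,\sigma_m$ in $\Sigma^*$ in which, of any two consecutive statements, one is a part of the other. The family $\Sigma$ is *linked* if any two of its members are joined by a chain, after reversing one of them if necessary.

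**Definition 8.** A *twist* is a chain $\sigma_k=(X_k\mid Z_k\mid Y_k)$, $0\le k\le m$, such that $S(\sigma_0)\subseteq S(\sigma_k)$ for all $k$, and $X_0\cap Y_m\ne\emptyset$.

A twist carries a variable from the left side to the right side. The simplest one is the conditional form of Gorman's overlap [14]:

$$(\{i,j\}\mid Z\mid k),\qquad(i\mid Z\cup\{j\}\mid k),\qquad(i\mid Z\mid\{j,k\}).\tag{7}$$

In general a twist passes through several marginals.

**Theorem 1.** *Suppose that $\Sigma$ is linked, that it has a twist, and that no variable belongs to the conditioning set of every member of $\Sigma$. Then $\Sigma$ forces the product. For each regular distribution satisfying $\Sigma$, the scale is unique up to replacing $\varphi$ by $\varphi^r$ with $r>0$.*

**Proof.** Let $\pi$ be regular and satisfy $\Sigma$. By Proposition 1 it satisfies $\Sigma^*$.

*Step 1: the operators at the start of a twist are associative.* Let $\sigma_0,\dots,\sigma_m$ be a twist, put $S_k=S(\sigma_k)$, and take $v\in X_0\cap Y_m$. Fix $p$, and write $\circ=\circ_{\sigma_0,p}$ and $e=\pi_{S_0}(p)$. The set

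$$U=\{t:\pi_{S_0}(p[v\leftarrow t])<e\}$$

is open, nonempty and different from $\mathbb R$. So it has a boundary point, at which the marginal equals $e$. By Proposition 3(b), we may assume that $p_v$ is this point without changing $\circ$.

We may also choose the coordinates outside $S_0$ so that $\pi(p)=e$. Then $\pi_{S_k}(p)=e$ for every $k$. By Proposition 3(c), $\circ_{\sigma_k,p}=\circ$ for every $k$.

Take $t\in U$, and put $q=p[v\leftarrow t]$ and $c=\pi_{S_0}(q)<e$. We claim that, for every $k$,

$$x_{S_0}=q_{S_0}\quad\Longrightarrow\quad\circ_{\sigma_k,x}=\circ_{g,h}\ \text{ for some }g\le c,\ h\le e.\tag{8}$$

For $k=0$ this is Proposition 3(b). Assume it for $k$. There are two cases.

- If $\sigma_k$ is a part of $\sigma_{k+1}$, apply Proposition 3(c) and (5).
- If $\sigma_{k+1}$ is a part of $\sigma_k$, change $x$ on $S_k\setminus S_{k+1}$ so as to maximize $\pi_{S_k}$. This set is disjoint from $S_0$, so the new point $x'$ still agrees with $q$ on $S_0$. Proposition 3(c) gives $\circ_{\sigma_{k+1},x}=\circ_{\sigma_k,x'}$.

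This proves (8). In particular, $\circ_{\sigma_m,q}=\circ_{g,h}$ with $g<e$.

On the other hand, $v\in Y_m$. So Proposition 3(b) gives $\circ_{\sigma_m,q}=\circ_{e,d}$, where $d=\pi_{S_m}(q)\le c$. As $t\to p_v$ within $U$, we have $d\ge\pi(q)\to e$. By Proposition 2, $\circ$ is associative.

*Step 2: all the operators are associative.* Consider the property of a statement that its operators at all points are associative. It is preserved by reversal. It passes from a part $\tau$ to the whole statement $\sigma$ by Proposition 3(c).

It also passes from $\sigma$ to $\tau$. Indeed, each operator of $\tau$ equals an operator of $\sigma$, obtained by maximizing over the additional variables. By Step 1 and linkedness, the property holds throughout $\Sigma^*$.

*Step 3: they have a common generator.* Let $0<c<\pi(x)$. Restrict a generator of $\circ_{\sigma,x}$ to $(0,c]$, and let $\omega(x,c)$ be its class under positive affine transformations. By linkedness and Proposition 3(a),(c), this class does not depend on $\sigma$.

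Suppose that $x,x'$ lie in $\{\pi>c\}$ and differ only in a variable $w$. Choose $\sigma\in\Sigma$ whose conditioning set omits $w$. Either $w\notin S(\sigma)$, or Proposition 3(b) makes one of $\circ_{\sigma,x}$ and $\circ_{\sigma,x'}$ a truncation of the other. In both cases $\omega(x,c)=\omega(x',c)$.

Thus $\omega(\cdot,c)$ is constant on every box contained in the open set $\{\pi>c\}$. This set is connected, so $\omega(\cdot,c)$ is constant on it.

Let $\psi$ be a generator at a point where $\pi=1$, normalized by $\psi(1)=0$. Consider any operator $\circ_{\sigma,x}$, of height $e$. Choose the coordinates of $x$ outside $S(\sigma)$ so that $\pi(x)=e$. A generator of this operator is then affinely related to $\psi$ on $(0,c]$ for every $c<e$. By continuity the same holds on $(0,e]$. So $\psi$ restricts to a generator of every operator.

*Step 4: the scale.* The function $\varphi=\exp\psi$ is a scale. By Proposition 3(d), every member of $\Sigma$ is multiplicative in it. If $\varphi'$ is another such scale, then $\log\varphi'$ and $\psi$ generate the same operator of height 1, and both vanish at 1. Hence $\log\varphi'=r\psi$ for some $r>0$. □

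## 5. Possibilistic networks

Let $G$ be a directed acyclic graph whose vertex set contains $V$. The vertices of $V$ are *observed* and the others are *hidden*. Let $\Sigma(G)$ be the family of statements $(X\mid Z\mid Y)$ over $V$ for which $Z$ d-separates $X$ from $Y$. We assume that $\Sigma(G)\neq\emptyset$. Distributions are defined on $V$ only.

### 5.1. Separable pairs

**Definition 9.** A pair $ij$ of observed variables is *separable* if $(i\mid Z\mid j)\in\Sigma(G)$ for some $Z$. Two pairs $ij$ and $kj$ are *joined* if $(\{i,k\}\mid Z\mid j)\in\Sigma(G)$ for some $Z$. This relation generates a partition of the separable pairs into *classes*. A *separable triple* consists of three observed variables such that one set $Z\subseteq V$ d-separates each from the other two.

We shall consider three conditions.

- **N1.** There is only one class.
- **N2.** No variable belongs to the conditioning set of every member of $\Sigma(G)$.
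- **N3.** The graph on $V$ formed by the separable pairs is not bipartite.

Write $\mathrm{an}(S)$ for $S$ together with its observed ancestors, and call $A\subseteq V$ *ancestral* if $\mathrm{an}(A)=A$. A vertex of $A$ is *terminal* if it has no proper descendant in $A$. Removing terminal vertices leaves an ancestral set, and every ancestral subset of $A$ is reached by repeating this.

For ancestral $A$, let $M_A$ be the moral graph on $A$ and all its ancestors, hidden ones included. It is obtained by joining parents of a common child and dropping directions. Let $H_A$ be the graph on $A$ in which $ij$ is an edge when **no** path of $M_A$ from $i$ to $j$ has all its interior vertices hidden. Its complement plays the role of the augmented graph of [19].

The moralization criterion [17] states that $Z$ d-separates $X$ from $Y$ exactly when it separates them in $M_A$, where $A=\mathrm{an}(X\cup Y\cup Z)$. Equivalently, it separates them in the complement of $H_A$. If $A\subseteq B$ are ancestral, then $M_A\subseteq M_B$, so every edge of $H_B$ with both ends in $A$ is an edge of $H_A$.

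For an edge $ij$ of $H_A$, we write

$$[i,j]_A=(i\mid A\setminus\{i,j\}\mid j)\in\Sigma(G).$$

**Proposition 4.**

(a) *Let $\sigma=(X\mid Z\mid Y)\in\Sigma(G)$ and $A=\mathrm{an}(S(\sigma))$. Then $\sigma$ is a part of some $(X'\mid Z\mid Y')\in\Sigma(G)$ with $X'\cup Y'\cup Z=A$, and all pairs in $X'\times Y'$ are edges of $H_A$.*

(b) *If $k$ is terminal in $A$, every edge of $H_A$ contains $k$ or a neighbour of $k$ in $H_A$. Consequently, if $H_A$ has edges, they form one connected component, this component contains every terminal vertex, and they all lie in one class.*

(c) *N1 implies that $\Sigma(G)$ is linked.*

**Proof.** (a) Remove $Z$ from the complement of $H_A$. Let $X'$ be the union of the components that meet $X$, and let $Y'$ be the rest.

(b) In $M_A$, the neighbours of $k$ are its parents, and they are pairwise adjacent. So two paths with hidden interiors, from $k$ to $i$ and from $k$ to $j$, yield such a path from $i$ to $j$. This proves the first assertion. The others follow because adjacent edges of $H_A$ are joined.

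(c) We use two kinds of moves.

- *Move 1.* If $ij$ and $kj$ are edges of $H_A$, then $[i,j]_A$ and $[k,j]_A$ are both parts of $(\{i,k\}\mid A\setminus\{i,j,k\}\mid j)$. We may pass from one to the other. The right-hand variable can be changed in the same way.
- *Move 2.* Let $ij$ be an edge of $H_A$, and let $k\ne i,j$ be terminal. By (b), $k$ can be moved from the conditioning set of $[i,j]_A$ to one of its sides. The resulting member of $\Sigma(G)$ has both $[i,j]_A$ and $[i,j]_{A\setminus\{k\}}$ as parts. Again we may pass from one to the other.

By (a), each member of $\Sigma(G)$ is joined by a chain to some $[i,j]_A$. Move 2 leads from there to $[i,j]_{\mathrm{an}(\{i,j\})}$. Joined pairs are edges of a common graph $H_A$, so the two moves connect the statements of all pairs in a class, up to reversal. □

### 5.2. Distributions with no product scale

**Proposition 5.** *If $\Sigma(G)$ forces the product, then N1, N2 and N3 hold. If in addition no observed variable is an ancestor of another, then there is a separable triple.*

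**Proof.** All our counterexamples have the form

$$\pi(x)=\exp(-E(s)),\qquad s_i=x_i^2,$$

where $E(0)=0$ and $E-\sum_i s_i$ has Lipschitz constant $O(\varepsilon)$ on $[0,\infty)^V$. For small $\varepsilon>0$, the function $E$ increases in each variable with slope at least $1/2$. Then $\pi$ is regular, its cuts being star-shaped. Marginalization amounts to setting the omitted $s_i$ to zero.

Put

$$\eta(u)=\max(0,\min(u,1)),\qquad F(a,b)=a+b+\varepsilon\eta(a)\eta(b).$$

The operation $F$ is commutative with unit 0. It is not associative, since

$$F\big(F(\tfrac34,\tfrac34),1\big)-F\big(\tfrac34,F(\tfrac34,1)\big)=\varepsilon/16.$$

*Case 1: N3 fails.* Let $V=P\cup Q$ be a bipartition of the graph of separable pairs, and take $E=F(\sum_Ps_i,\sum_Qs_i)$. Every member of $\Sigma(G)$ has one side in $P$ and the other in $Q$, so $\pi$ satisfies it. Its operator at the origin is $F$, transported by $u\mapsto\exp(-u)$. This operator has no generator, so Proposition 3(d) excludes a product scale.

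*Case 2: N1 or N2 fails.* For ancestral $A$, put $\chi_A(u)=u+\varepsilon\theta_A\eta(u)$. We take $\theta_A=0$ if $H_A$ has no edges. Otherwise we choose it as follows.

- If N1 fails, fix one class. Put $\theta_A=1$ when the edges of $H_A$ lie in that class, and $\theta_A=0$ when they do not.
- If N1 holds but some variable $w$ belongs to every conditioning set, put $\theta_A=\eta(s_w)$. Here $w\in A$ and $w$ is isolated in $H_A$. By Proposition 4(b), it is not terminal.

We build the marginals in increasing order, as is done for marginal log-linear models [13]. Put $E_\emptyset=0$. If $T$ is the set of terminal vertices of a nonempty ancestral set $A$, define $E_A(s_A)$ by

$$\chi_A(E_A)=\sum_{\emptyset\ne U\subseteq T}(-1)^{|U|+1}\chi_A(E_{A\setminus U})+\begin{cases}s_k&\text{if }T=\{k\},\\0&\text{if }|T|\ge2.\end{cases}\tag{9}$$

Three properties follow by induction.

1. *For terminal $k$, setting $s_k=0$ in $E_A$ gives $E_{A\setminus\{k\}}$.* For nonempty $U$ omitting $k$, the terms for $U$ and $U\cup\{k\}$ cancel. Only the term for $\{k\}$ remains.

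2. *$E_A-\sum_As_i$ has Lipschitz constant $O(\varepsilon)$.* For $\varepsilon=0$, Eq. (9) gives $E_A=\sum_As_i$. The functions $\eta$ and $\theta_A$ are bounded and Lipschitz. So each of the finitely many applications of $\chi_A$ or its inverse adds an $O(\varepsilon)$-Lipschitz error.

3. *For each edge $ij$ of $H_A$, the mixed differences of $\chi_A(E_A)$ in $s_i,s_j$ vanish.* If $U$ contains $i$ or $j$, the corresponding term does not depend on that variable. Otherwise $ij$ is an edge of $H_{A\setminus U}$. Then $\chi_{A\setminus U}=\chi_A$, and the induction hypothesis applies.

Take $E=E_V$. By property 1, $\pi_A=\exp(-E_A)$ for every ancestral $A$.

Let $(X'\mid Z\mid Y')$ be as in Proposition 4(a). For fixed $z$, property 3 and telescoping express $\chi_A(E_A)$ as a function of $s_{X'}$ plus a function of $s_{Y'}$. Moreover, $z$ fixes $\chi_A$. So $\pi$ satisfies this statement. By Proposition 1 it satisfies all of $\Sigma(G)$.

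At a point with $x_i=x_j=0$, the operator of $[i,j]_A$ has generator $a\mapsto-\chi_A(-\log a)$. We now compare two such generators.

- If N1 fails, use two statements at the origin, one from the fixed class and one from another. They give the functions $u+\varepsilon\eta(u)$ and $u$.
- In the other case, use one statement at the origin and at the point with only $x_w=1/2$ nonzero. These give $u$ and $u+\varepsilon\eta(u)/4$.

In each case both functions apply on an interval with $u=1$ in its interior, and they are not affinely related there. Proposition 3(d) excludes a common scale.

*Case 3: no observed variable is an ancestor of another, and there is no separable triple.* Now every set is ancestral and all its vertices are terminal. By Proposition 4(b), the complement of $H_A$ is a disjoint union of cliques. There are at most two, since a triangle in $H_A$ would be a separable triple.

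If there is one clique, define $E_A$ by (9) with $\theta_A=0$. If there are two, $A_1$ and $A_2$, put $E_A=F(E_{A_1},E_{A_2})$. Property 2 still holds. Property 1 holds too: after removing $k\in A_1$, either the cliques are $A_1\setminus\{k\}$ and $A_2$, or $A_1=\{k\}$ and $F(0,E_{A_2})=E_{A_2}$.

Take $E=E_V$. Each member of $\Sigma(G)$ is a part of some $(A_1\mid\emptyset\mid A_2)$, so it is satisfied. For a separable pair we have $E_{\{i,j\}}=F(s_i,s_j)$, which excludes a product scale as in Case 1. □

### 5.3. The classification

**Theorem 2.** *Suppose that $\Sigma(G)\ne\emptyset$. In each row of the table, $\Sigma(G)$ forces the product on regular distributions if and only if the stated criterion holds. The scale is then unique up to a power.*

| | Networks | Criterion |
|---|---|---|
| (i) | No hidden variables | N1, N2 and N3 |
| (ii) | Any hidden variables, with a separable triple | N1 and N2 |
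| (iii) | No observed variable is an ancestor of another | N1 and a separable triple |

*Each criterion can be checked in polynomial time.*

**Proof.** *Necessary condition.* This is Proposition 5.

*Sufficient condition.* In (ii), the triple gives the twist (7). Proposition 4(c) and Theorem 1 then apply. In (iii), each separable pair is an edge of $H_{\{i,j\}}$, so it is separated by the empty set. Thus N2 holds, and (ii) applies.

For (i), it remains to find a twist. Here the separable pairs are the nonadjacent pairs of $G$. Let $A_0$ be a minimal ancestral set containing such a pair. By minimality, every separable pair in $A_0$ is an edge of $H_{A_0}$.

Extend $A_0$ by one vertex at a time, for as long as possible, to ancestral sets

$$A_0\subset A_1\subset\dots\subset A_r=A$$

such that $H_{A_m}$ and $H_{A_{m+1}}$ always share an edge.

We claim that every separable pair lies in $A$. Suppose that $k\notin A$ and $A\cup\{k\}$ is ancestral. Since the process has stopped, both ends of every edge of $H_A$ are parents of $k$. By Proposition 4(b), all terminal vertices of $A$ are parents of $k$. So $A\subseteq\mathrm{an}(k)$.

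Every ancestral $B\not\subseteq A$ contains such a vertex $k$, and hence contains $A\cup\{k\}$. Therefore $H_B$ has no edge inside $A$. It follows that a pair inside $A$ is never joined to a pair not inside $A$. The claim now follows from N1.

When a vertex is added to $A_m$, it has no children in $A_{m+1}$. So its separable pairs within $A_{m+1}$ are edges of $H_{A_{m+1}}$. Hence every separable pair is an edge of some $H_{A_m}$.

If some $H_{A_m}$ has an odd cycle $v_0v_1v_2\cdots$, Move 1 leads through $[v_0,v_1]$, $[v_2,v_1]$, $[v_2,v_3],\dots$ until $v_0$ appears on the right. This gives a twist.

Otherwise, colour the nonisolated vertices of each $H_{A_m}$ left and right, so that every edge has one end of each colour. Choose these colourings successively so that one shared edge has the same orientation in each two consecutive graphs.

By N3, the colourings do not combine into one colouring of all separable pairs. So some vertex $v$ has different colours at two stages $m<m'$. We may assume that it is left at stage $m$ and right at stage $m'$. Within each stage, Move 1 connects all edges oriented from left to right. Move 2 connects consecutive stages. We obtain a chain from some $[v,j]_{A_m}$ to some $[i,v]_{A_{m'}}$, and all its statements involve all of $A_m$. This is a twist.

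*Complexity.* A pair $ij$ is separable exactly when it is an edge of $H_{\mathrm{an}(\{i,j\})}$. Joined pairs and separable triples are read in the same way from $H_{\mathrm{an}(\{i,j,k\})}$. By Proposition 4(a), a variable violates N2 exactly when it lies in no separable pair and belongs to $\mathrm{an}(\{i,j\})$ for every separable pair $ij$. So $O(|V|^3)$ graphs $H_A$ suffice. □

**Example 1.** For $n\ge3$, the chain $1\to2\to\dots\to n$ forces the product exactly when $n\ge5$. A root with three children and no other arcs does not, because the root violates N2.

**Example 2.** Consider $1\to3\leftarrow2$ followed by $3\to4\to\dots\to n$, with $n\ge6$. The pair $12$ is a class by itself, so the product is not forced, however long the chain is. After reversing the arc $2\to3$, it is forced. The answer therefore depends on the directions of the arcs.

Examples 1 and 2 also show that none of the three conditions on $\Sigma$ in Theorem 1 can simply be omitted.

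**Example 3.** On $\{1,\dots,6\}$, draw $i\to j$ for all $i<j$ except the pairs $13,23,14,45,46,26$. The graphs $H_A$ for the initial segments of lengths 3, 4, 5 and 6 have edge sets

$$\{13,23\},\quad\{13,14\},\quad\{14,45\},\quad\{14,45,46,26\}.$$

So N1 holds. The statement $(1\mid\emptyset\mid3)$ gives N2, and the cycle $1,3,2,6,4$ gives N3. Hence the product is forced.

Every $H_A$ in this network is a forest, so no twist stays within one marginal. Here Proposition 2 is what supplies associativity.

**Example 4.** Place five observed variables on a cycle. Give each two consecutive ones a hidden common parent, and draw no other arcs. The separable pairs form a 5-cycle, and N1, N2 and N3 all hold. There is no separable triple, so the product is not forced. Thus the criterion in (i) does not extend to hidden variables.

### 5.4. Application to storage

**Corollary 1.** *Let $G$ have no hidden variables and satisfy N1, N2 and N3. A regular distribution $\pi$ satisfies $\Sigma(G)$ if and only if*

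$$\varphi(\pi(x))=\prod_{k\in V}\rho_k(x_k\mid x_{\mathrm{pa}(k)})\tag{10}$$

*for some scale $\varphi$ and positive functions $\rho_k$ with $\max_{x_k}\rho_k(x_k\mid x_{\mathrm{pa}(k)})=1$. Here $\mathrm{pa}(k)$ is the set of parents of $k$.*

**Proof.** *Necessary condition.* Take the scale from Theorem 2 and a topological order of $G$. The parents of each variable d-separate it from its other predecessors. Apply (2) to the chain rule for the Dempster conditionals of $\varphi(\pi)$.

*Sufficient condition.* Maximizing over terminal vertices in turn shows that $\varphi(\pi_A)=\prod_{k\in A}\rho_k$ for ancestral $A$. In the notation of Proposition 4(a), no factor involves both $X'$ and $Y'$. So $\pi$ satisfies $(X'\mid Z\mid Y')$, and Proposition 1 completes the proof. □

Such a distribution is therefore stored as one local function per variable and one function $\varphi$ of a single argument. Since $\varphi$ preserves maxima and comparisons, the marginals and Hisdal conditionals of $\pi$ can be recovered from the marginals of the product network (10).

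## 6. Concluding remarks

Isoordering refers only to comparisons between degrees. For regular distributions, a family meeting the conditions of Theorem 1 nevertheless singles out a product scale, unique up to a power. In particular, the ratios $\log\varphi(\pi(x))/\log\varphi(\pi(y))$, where $\pi(y)<1$, are determined by the ordering alone. Theorem 2 says exactly when this happens for three classes of networks.

Two limits should be stated. First, the source paper [7] works with finite domains, and our theorems do not hold there. The non-additive order of Kraft, Pratt and Seidenberg [16] gives a distribution on five binary variables that satisfies every isoordering statement and has no product scale.

Second, we have not classified the networks that have hidden variables, have an ancestral relation between observed variables, and have no separable triple. For them N1, N2 and N3 are necessary, while N1, N2 and a twist are sufficient. The exact criterion in that case remains open.
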